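# Safe Screening Spheres Arbitrarily Smaller than the Gap Safe Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe screening discards variables of a sparse learning problem by enclosing the dual solution in a small region. The Gap Safe sphere has radius $c\sqrt{\mathrm{Gap}/(\gamma\lambda^2)}$ with $c=\sqrt2$, and the best general construction since, the RYU ball, guarantees $c=1$. We replace $c$ by any $\varepsilon>0$. We also replace the duality gap by the primal suboptimality $\delta$, which can be as small as the square of the gap. The result holds for every design, regularization parameter and primal point, for every nonnegative smooth separable convex loss, and for the $\ell_1$, $\ell_1/\ell_2$ and sparse-group penalties. With $n$ samples, the construction solves $O(n\log\log(1/\delta))$ linear programs, and its other costs also depend on $\delta$ only through $\log\log(1/\delta)$. Linear programming cannot be avoided: one call to any rule with $c<1$ decides the feasibility of a linear program. For the Lasso with a Gaussian design and sparse iterates, we obtain radius $O(\sqrt\delta/\lambda)$ from one small factorization and logarithmically many passes over the data.

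## 1. Introduction

Penalties such as the $\ell_1$ norm produce estimators with few nonzero coefficients, and a solver saves time if it learns early which coefficients vanish. *Safe rules* (El Ghaoui et al., 2012) certify this from a region known to contain the dual solution. *Dynamic* rules (Bonnefoy et al., 2015) rebuild the region as the solver advances.

The reference construction is the Gap Safe sphere of Ndiaye et al. (2017, Theorem 6). For a loss with $1/\gamma$-Lipschitz gradient and a regularization parameter $\lambda$, its radius is $\sqrt{2\,\mathrm{Gap}/(\gamma\lambda^2)}$. Its authors asked whether the factor $\sqrt2$ can be removed in the dynamic setting. The RYU ball of Tran et al. (2023) removes it and unifies the earlier safe balls.

Two weaknesses remain. The worst-case constant has stayed at $1$. The duality gap also overestimates the primal suboptimality $\delta$: with the usual dual point it can be of order $\sqrt\delta$, giving a radius of order $\delta^{1/4}$. We address both.

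- We compute a safe sphere of radius at most $\varepsilon\sqrt{\delta/(\gamma\lambda^2)}$, for any $\varepsilon$, together with an estimate of $\delta$ of relative error $\varepsilon^2$ (Theorem 4). The bound is not asymptotic. It needs no general position, uniqueness or strong convexity.
- The cost grows only like $\log\log(1/\delta)$ as the solver converges, whereas a cutting-plane method started from scratch uses order $\log(1/\delta)$ steps. For estimating $\delta$, the double logarithm is optimal (Proposition 12).
- The constant $1$ and the exponent $1/4$ are exact thresholds: improving either on all instances is as hard as linear programming (Theorem 11).
- On well-conditioned designs, a much cheaper rule gives radius $O(\sqrt\delta/\lambda)$ for the Lasso (Theorem 13).

Theorem 4 is a complexity result, and its algorithm costs far more than one evaluation of the gap. It covers all six estimators treated by Ndiaye et al., but not arbitrary norms or losses unbounded from below.

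Section 3 gives the construction. Section 4 contains the lower bounds, the cheaper rule and a comparison with earlier work. Section 5 treats the standard estimators.

## 2. Notation and Background on Optimization

We write $[d]=\{1,\dots,d\}$ and $(t)_+=\max(t,0)$. The Euclidean and spectral norms are both $\|\cdot\|$, and $\mathcal B(\theta,r)$ is a Euclidean ball. The design $X\in\mathbb R^{n\times p}$ is nonzero, with rows $x_i^\top$, columns $X_j$, and submatrices $X_g$ indexed by a partition $\mathcal G$ of $[p]$. The dual of a norm $\Omega$ is $\Omega^D$, and the conjugate of $f$ is $f^*$. Projection on a convex set $C$ is $\Pi_C$, and soft-thresholding at level $\tau$ is $\mathrm{ST}_\tau$.

We count exact arithmetic operations, comparisons and square roots. An *evaluation* of a function returns its value and gradient at one point. Linear programs are counted separately. We use one standard fact (see Grötschel et al., 1988).

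**Proposition 1 (Ellipsoid Step)** *Take an ellipsoid in $\mathbb R^d$ and a half-space whose boundary contains its center. In $O(d^2)$ operations one finds an ellipsoid that contains their intersection and has at most $e^{-1/(2d+2)}$ times the original volume.*

## 3. A Framework Based on the Primal Error

For $\lambda>0$ and a norm $\Omega(\beta)=\sum_{g}\Omega_g(\beta_g)$, the primal and dual problems are

$$\min_{\beta\in\mathbb R^p}P(\beta):=\sum_{i=1}^nf_i(x_i^\top\beta)+\lambda\Omega(\beta),\qquad \max_{\theta\in\Delta}D(\theta):=-\sum_{i=1}^nf_i^*(-\lambda\theta_i),$$

where $\Delta=\{\theta:\Omega^D(X^\top\theta)\le1\}$. We make two assumptions.

**(A)** Each $f_i$ is convex and nonnegative, with a $1/\gamma$-Lipschitz derivative.

**(B)** $\Delta=\{\theta:c_l(\theta)\le1\text{ for all }l\in[m]\}$, where each $c_l$ is convex, has an $L$-Lipschitz gradient, and satisfies $c_l(0)\le0$.

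For the $\ell_1$ norm, the $c_l$ are the maps $\theta\mapsto\pm X_j^\top\theta$, and $L=0$.

Let $\hat\beta$ be a primal solution. Given a point $\beta$, put

$$z=X\beta,\qquad\rho_i=-f_i'(z_i)/\lambda,\qquad\delta=P(\beta)-P(\hat\beta),$$

and define $\mathrm{Gap}(\beta,\theta)=P(\beta)-D(\theta)$ for every $\theta\in\mathbb R^n$. The usual dual point is the *rescaled residual* $\rho/\max(1,\Omega^D(X^\top\rho))$.

**Theorem 2 (Ndiaye et al., 2017, Theorem 3 and proof of Theorem 6)** *The dual solution $\hat\theta$ is unique, $D(\hat\theta)=P(\hat\beta)$, and $\lambda\hat\theta_i=-f_i'(x_i^\top\hat\beta)$. For every $\theta\in\Delta$,*

$$\frac{\gamma\lambda^2}{2}\|\theta-\hat\theta\|^2\le D(\hat\theta)-D(\theta)\le\mathrm{Gap}(\beta,\theta).\tag{1}$$

### 3.1 Known Safe Spheres

A region is *safe* if it contains $\hat\theta$. Let $\Omega_g^D(X_g)=\max_{\|u\|=1}\Omega_g^D(X_g^\top u)$. A safe sphere $\mathcal B(\theta,r)$ gives the test

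$$\Omega_g^D(X_g^\top\theta)+r\,\Omega_g^D(X_g)<1\ \Longrightarrow\ \hat\beta_g=0.\tag{2}$$

The gap splits as

$$\mathrm{Gap}(\beta,\theta)=\sum_{i=1}^n\phi_i(\theta_i)+h(\theta),\qquad h(\theta)=\lambda\big(\Omega(\beta)-\langle z,\theta\rangle\big),\tag{3}$$

where $\phi_i(u)=f_i(z_i)+f_i^*(-\lambda u)+\lambda z_iu$. The affine function $h$ is nonnegative on $\Delta$. Each $\phi_i$ is $\gamma\lambda^2$-strongly convex and attains its minimum $0$ at $\rho_i$, so

$$\phi_i(u)\ge\tfrac{\gamma\lambda^2}{2}(u-\rho_i)^2.\tag{4}$$

For $\theta\in\Delta$, the RYU ball (Tran et al., 2023, Theorem 4.1) has center $(\theta+\rho)/2$ and squared radius

$$r_{\rm RYU}^2=\frac{\mathrm{Gap}(\beta,\theta)}{\gamma\lambda^2}-\frac{\|\theta-\rho\|^2}{4}\ \ge\ \frac{\mathrm{Gap}(\beta,\theta)}{2\gamma\lambda^2}\ \ge\ \frac{\delta}{2\gamma\lambda^2}.\tag{5}$$

The first inequality follows from (3) and (4).

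**Remark 3** Consider the Lasso, $f_i(z)=(y_i-z)^2/2$, with $X=I_3$, $y=(2,2,0)$ and $\lambda=1$. Let $\beta=(1+t,1-t,0)$ with $0<t<1$. Then $\hat\theta=(1,1,0)$ and $\delta=t^2$. The rescaled residual $\theta$ has $h(\theta)=2t$, so $r_{\rm RYU}\ge\delta^{1/4}$. The dome of Yamada and Yamada (2021) and Tran et al. (2022) is

$$\{\theta':\langle\theta'-\theta,\theta'-y\rangle\le0,\ \langle z,\theta'\rangle\le\|\beta\|_1\}.$$

It contains both points $(1,1,\pm\delta^{1/4})$, so it suffers the same loss.

### 3.2 Smaller Safe Spheres

We take $\Omega(\beta)$ and $\max_i\Omega^D(x_i)$ as given, and define

$$E=P(\beta),\qquad\kappa=\frac{LE}{\gamma\lambda^2},\qquad R=\frac{2E}{\lambda}\max_i\Omega^D(x_i),$$

$$\Lambda=E+\frac{R^2}{\gamma}+\frac2\gamma\Big(\|z\|_1+\frac E\lambda\max_l\|\nabla c_l(\rho)\|_1\Big)^2.$$

Since $f_i\ge0$, we have $\delta\le E$ and $\Omega(\beta),\Omega(\hat\beta)\le E/\lambda$. Hence $\|X\hat\beta-z\|_\infty\le R$. These quantities enter the cost only through

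$$N_\delta=\log_2\log_2\frac{4\Lambda}{\delta},\qquad N_\varepsilon=\log_2\frac{2n(1+\kappa)}{\varepsilon}.$$

For example, $N_\delta\le11$ whenever $\Lambda/\delta\le10^{600}$, and $\kappa=0$ for polyhedral norms.

**Theorem 4 (Main Result)** *Assume (A) and (B). Given any $\beta\in\mathbb R^p$ and $\varepsilon\in(0,1]$, Algorithm 1 returns $\tilde\theta\in\Delta$ and numbers $r,\bar\delta$ such that*

$$\|\hat\theta-\tilde\theta\|\le r\le\varepsilon\sqrt{\frac{P(\beta)-P(\hat\beta)}{\gamma\lambda^2}},\qquad\delta\le\mathrm{Gap}(\beta,\tilde\theta)\le\bar\delta\le(1+\varepsilon^2)\delta.$$

*If $\delta=0$, it stops at its first step. Otherwise it uses:*

- *$O(nN_\delta)$ linear programs with $n$ variables and $m+2n+1$ constraints;*
- *$O(n^3N_\varepsilon(N_\delta+N_\varepsilon))$ evaluations of the $f_i$, and none of their conjugates;*
- *$O(n^2N_\varepsilon)$ evaluations of each $c_l$;*
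- *$\mathrm{poly}(n,p,m)\,N_\varepsilon(N_\delta+N_\varepsilon)$ other operations.*

By (5), $r\le\sqrt2\,\varepsilon\,r_{\rm RYU}$ whichever dual point is used to build the RYU ball at $\beta$, even $\hat\theta$ itself.

Linear programs with rational data are now known to be solvable in a number of operations polynomial in their dimensions (see arXiv:2612.15390, which credits the first such algorithm to OpenAI, 2026). So when the programs above have rational data, the last bound covers their cost too. The proof does not use this fact.

The idea is that all terms of (3) are nonnegative at $\hat\theta$ and sum to $\delta$. Bounding them separately gives a polytope that contains $\hat\theta$ and on which the gap varies by a controlled multiple of $\delta$. This polytope may be extremely thin, so we handle it with exact linear programs.

#### 3.2.1 Enclosing the Solution in a Polytope

Let $\alpha(\theta)=\max(1,\max_lc_l(\theta))$ and define the convex function

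$$\Psi(\theta)=\mathrm{Gap}(\beta,\theta)+E\,(\alpha(\theta)-1).$$

**Lemma 5** *We have $\Psi(\hat\theta)=\delta$. For every $\theta$, the point $\theta/\alpha(\theta)$ lies in $\Delta$, and*

$$\delta\le\mathrm{Gap}(\beta,\theta/\alpha(\theta))\le\Psi(\theta).$$

*The number $G_0=\Psi(\rho)=h(\rho)+E(\alpha(\rho)-1)$ satisfies $\delta\le G_0\le2\sqrt{\Lambda\delta}$.*

**Proof** The first claim is strong duality. Write $\alpha=\alpha(\theta)$. Convexity and $c_l(0)\le0$ give $c_l(\theta/\alpha)\le1$, so the gap at $\theta/\alpha$ is at least $\delta\ge0$. Moreover $\mathrm{Gap}(\beta,0)=E-\sum_i\inf f_i\le E$. By convexity,

$$\alpha\,\mathrm{Gap}(\beta,\theta/\alpha)\le\mathrm{Gap}(\beta,\theta)+(\alpha-1)E=\Psi(\theta).$$

For the last claim, (3) and (4) give $h(\hat\theta)\le\delta$ and $d:=\|\rho-\hat\theta\|\le\sqrt{2\delta/\gamma}/\lambda$. Thus $h(\rho)\le\delta+\lambda\|z\|d$. Convexity also gives $c_l(\rho)\le1+\|\nabla c_l(\rho)\|d$. Therefore $G_0\le\delta+\sqrt{\Lambda\delta}\le2\sqrt{\Lambda\delta}$. ∎

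We treat the two directions of each coordinate separately. A *side* is a pair $a=(i,\omega)$ with $i\in[n]$ and $\omega=\pm1$. For $s\ge0$ and $u\in\mathbb R$, put

$$u_a(\theta)=\lambda\omega(\rho_i-\theta_i),\qquad B_a(s)=f_i(z_i+\omega s)-f_i(z_i)-\omega sf_i'(z_i),$$

$$\varphi_a(u)=\sup_{s\ge0}\{su-B_a(s)\},\qquad\psi_a(s)=\varphi_a(B_a'(s))=sB_a'(s)-B_a(s).$$

The function $\varphi_a$ is nondecreasing and vanishes for $u\le0$. By the definition of $f_i^*$, the value $\phi_i(\theta_i)$ is the sum of $\varphi_a(u_a(\theta))$ over the two sides of $i$, and at most one of these two terms is nonzero.

The function $\psi_a$ is nondecreasing, satisfies $\psi_a(s)\le s^2/\gamma$, and costs one evaluation of $f_i$. For $s\le s'$ and $B_a'(s)\le u\le B_a'(s')$, we have

$$\psi_a(s)+s\,(u-B_a'(s))\le\varphi_a(u)\le\psi_a(s)+s'(u-B_a'(s)).\tag{6}$$

Indeed, the left side equals $su-B_a(s)$. For the right side, $u=B_a'(s'')$ for some $s''\in[s,s']$, and $s''$ is a subgradient of $\varphi_a$ at $u$.

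Finally, Theorem 2, the bound $\|X\hat\beta-z\|_\infty\le R$ and (3) give

$$u_a(\hat\theta)\le B_a'(R),\qquad\varphi_a(u_a(\hat\theta))\le\delta.\tag{7}$$

Call $\bar u\in[0,B_a'(R)]$ a *cap of level $t$* for side $a$ if $\varphi_a(\bar u)\le3t$ and if $\delta<t$ implies $u_a(\hat\theta)\le\bar u$.

**Lemma 6** *Let $0<s\le R$.*

1. *$B_a'(s)$ is a cap of level $\psi_a(s)$.*
2. *If $2s\le R$ and $\psi_a(s)\le t\le\psi_a(2s)$, then $\min\{B_a'(s)+t/s,\ B_a'(2s)\}$ is a cap of level $t$.*
3. *If $\psi_a(R)\le t$, then $B_a'(R)$ is a cap of level $t$.*

**Proof** By (7) and monotonicity, any $\bar u\in[0,B_a'(R)]$ with $t\le\varphi_a(\bar u)\le3t$ is a cap of level $t$. This proves the first claim.

In the second, (6) gives $\varphi_a(\bar u)\le t+2s\cdot t/s=3t$. If $\bar u=B_a'(2s)$, then $\varphi_a(\bar u)=\psi_a(2s)\ge t$. Otherwise (6) gives $\varphi_a(\bar u)\ge s\cdot t/s=t$.

The third claim follows from the first inequality in (7). ∎

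Given caps $\bar u_a$ of levels $t_a$, and one more level $t_0$, define the polytope

$$\mathcal Q=\big\{\theta:\ u_a(\theta)\le\bar u_a\ \ \forall a,\quad h(\theta)\le t_0,\quad c_l(\rho)+\langle\nabla c_l(\rho),\theta-\rho\rangle\le1\ \ \forall l\big\}.$$

**Lemma 7** *Let $K=1+3n(1+\kappa)$, and let $t_{\min}$ and $t_{\max}$ be the smallest and largest of the $2n+1$ levels. If $\delta<t_{\min}$, then $\hat\theta\in\mathcal Q$. On $\mathcal Q$ we have $\Psi\le Kt_{\max}$. In particular, $\delta\ge t_{\min}$ if $\mathcal Q$ is empty, and $\delta\le Kt_{\max}$ otherwise.*

**Proof** If $\delta<t_{\min}$, then $\hat\theta$ satisfies the three kinds of constraints by the definition of a cap, by (3), and by convexity of the $c_l$, respectively.

For $\theta\in\mathcal Q$ we have $\sum_i\phi_i(\theta_i)\le3nt_{\max}$. By (B) and (4),

$$\alpha(\theta)-1\le\frac L2\|\theta-\rho\|^2\le\frac{3nLt_{\max}}{\gamma\lambda^2}.$$

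Thus $\Psi(\theta)\le(3n+1+3n\kappa)t_{\max}$. The last claim follows since $\Psi\ge\delta$. ∎

#### 3.2.2 Finding a Radius

Lemma 7 lets us search for the order of magnitude of $\delta$. Searching for all the caps at the same time avoids nested bisections.

**Lemma 8** *If $\delta>0$, one finds $t_*$ with $t_*\le\delta\le2Kt_*$ using $O(nN_\delta)$ linear programs and loss evaluations.*

**Proof** Set $\underline t=G_0^2/(4\Lambda)$. By repeated squaring, find the least power of two $J$ with $2^{J-1}\ge\Lambda/\underline t$. Since $G_0\ge\delta$, we have $\log_2J=O(N_\delta)$. The same squarings supply the factors needed for the bisections below.

Let $s_j=2^{j+1-J}R$, and consider $2n+1$ nondecreasing sequences indexed by $j=0,\dots,J$:

- for each side $a$, the sequence $\psi_a(s_0),\dots,\psi_a(s_{J-1}),+\infty$;
- the *main* sequence $2^j\underline t$.

Each starts at or below $\underline t$, because $s_0^2/\gamma\le\underline t$. Each ends at or above $2\Lambda\ge G_0$.

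We maintain numbers $t_-\le t_+$ with $t_-\le\delta\le Kt_+$. For each sequence we also maintain a bracket of two indices, whose terms are at most $t_-$ and at least $t_+$ respectively. By Lemma 5, we may start with $t_-=\underline t$, $t_+=G_0$ and all brackets equal to $(0,J)$. A bracket is *closed* if its indices are consecutive.

While the main bracket is open, each open bracket proposes the term at its middle index. If a proposal lies outside $[t_-,t_+]$, halve that bracket accordingly and start a new round.

Otherwise, let $t_0$ be the main proposal and build $\mathcal Q$. For a side with an open bracket, Lemma 6(1) gives a cap at its proposed level. For a side with a closed bracket, Lemma 6(2) or (3) gives a cap of level $t_0$. Then test whether $\mathcal Q$ is empty.

- If it is empty, set $t_-=t_{\min}$. In a bracket that proposed this level, move the lower index to the middle.
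- If not, set $t_+=t_{\max}$. In a bracket that proposed this level, move the upper index to the middle.

Lemma 7 shows that the invariants persist. Every round halves a bracket and creates at most one new proposal, so there are at most $(2n+1)\log_2J$ rounds. When the main bracket closes, $t_+\le2t_-$, and we return $t_*=t_-$. ∎

#### 3.2.3 Finding a Center

Set $t=3Kt_*>\delta$ and $V=Kt$. Bisection in each side's sequence, followed by Lemma 6, gives caps of level $t$ in $O(nN_\delta)$ evaluations. Let $\mathcal Q$ now be the polytope with all levels equal to $t$. By Lemmas 5 and 7,

$$\hat\theta\in\mathcal Q,\qquad\delta\le\Psi\le V\ \text{ on }\mathcal Q.$$

**Lemma 9** *Let $0<\eta\le1/2$. One finds $\theta_1\in\mathcal Q$ and $\bar\delta$ with $\Psi(\theta_1)\le\bar\delta\le\delta+2\eta V$ using $2n$ linear programs and $O(n^2\log(n/\eta))$ ellipsoid steps. Each step needs $O(n(N_\delta+\log(1/\eta)))$ loss evaluations and one evaluation of each $c_l$.*

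**Proof** *Affine minorants.* For $\theta\in\mathcal Q$, we build an affine function $A_\theta\le\Psi$ with

$$A_\theta(\theta)\ge\Psi(\theta)-\eta V.\tag{8}$$

Fix a side $a$ and let $u=u_a(\theta)$, so that $u\le B_a'(R)$ and $\varphi_a(u)\le3t$. If $u\le B_a'(\eta s_0)$, then $\varphi_a(u)\le\eta^2s_0^2/\gamma\le\eta t$, and we take $s_a=0$.

Otherwise, bisect on $[\eta s_0,R]$, first over powers of two and then arithmetically. After $O(N_\delta+\log(1/\eta))$ evaluations, this gives $s_a<s'\le(1+\eta)s_a$ with $B_a'(s_a)<u\le B_a'(s')$. By (6), $\varphi_a(u)\le(1+\eta)(s_au-B_a(s_a))$.

In both cases, the minorant $s_au_a(\cdot)-B_a(s_a)$ of $\varphi_a(u_a(\cdot))$ has error at most $3\eta t$ at $\theta$. The error is zero when $u\le0$, so at most $n$ sides contribute. Summing these minorants, the function $h$, and a supporting affine function of $E(\alpha-1)$ at $\theta$ gives (8).

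*Change of coordinates.* For $k=1,\dots,n$, choose $v_k\ne0$ orthogonal to the previously defined vectors $d_1,\dots,d_{k-1}$. Find a maximizer $\theta_k^+$ and a minimizer $\theta_k^-$ of $\langle v_k,\cdot\rangle$ on $\mathcal Q$. If the two values differ, call $k$ *free* and set $d_k=\theta_k^+-\theta_k^-$. Otherwise set $d_k=v_k$.

The matrix $(\langle v_k,d_j\rangle)$ is triangular with positive diagonal. Hence the numbers $\langle v_k,\theta-\theta_k^-\rangle/\langle v_k,d_k\rangle$ are affine coordinates on $\mathbb R^n$. On $\mathcal Q$, the free coordinates lie in $[0,1]$ and the others vanish.

Let $d$ be the number of free indices. If $d=0$, then $\mathcal Q=\{\hat\theta\}$, and we return this point with $\bar\delta=A_{\hat\theta}(\hat\theta)+\eta V$. Otherwise $\mathcal Q$ contains the parallelotope $\frac1d\sum_{k\text{ free}}[\theta_k^-,\theta_k^+]$. By triangularity, its volume in the free coordinates is $d^{-d}$.

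*Cutting planes.* Run the ellipsoid method in the free coordinates, starting from the ball circumscribed about the unit cube. At a center outside $\mathcal Q$, cut with a violated constraint. At a center $\theta\in\mathcal Q$, keep the half-space $\{A_\theta\le A_\theta(\theta)\}$. If $A_\theta$ is constant in these coordinates, then $A_\theta(\theta)\le\delta$ and we stop.

The set $(1-\eta)\hat\theta+\eta\mathcal Q\subset\mathcal Q$ has volume at least $(\eta/d)^d$, and $\Psi\le\delta+\eta V$ on it. Unless we stop earlier, Proposition 1 shows that some point $\theta'$ of this set is cut off within $O(n^2\log(n/\eta))$ steps. The cut must come from a center $\theta\in\mathcal Q$, and then

$$A_\theta(\theta)\le A_\theta(\theta')\le\delta+\eta V.$$

Among the visited centers in $\mathcal Q$, let $\theta_1$ minimize $A_\theta(\theta)$. Put $\bar\delta=A_{\theta_1}(\theta_1)+\eta V$ and apply (8). ∎

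### 3.3 Outline of the Algorithm

> **Algorithm 1.** Input: $\beta$ and $\varepsilon$.
>
> 1. Compute $G_0$. If $G_0=0$, return $\tilde\theta=\rho$ and $r=\bar\delta=0$.
> 2. Compute $t_*$ by Lemma 8.
> 3. Compute $\theta_1$ and $\bar\delta$ by Lemma 9, with $\eta=\varepsilon^2/(12K^2)$.
> 4. Return $\tilde\theta=\theta_1/\alpha(\theta_1)$, $r=\varepsilon\sqrt{t_*/(\gamma\lambda^2)}$ and $\bar\delta$.

**Proof of Theorem 4** By Lemma 5, $G_0=0$ exactly when $\delta=0$. In that case (3) and (4) give $\rho=\hat\theta$.

Otherwise $2\eta V=\varepsilon^2t_*/2$. Lemmas 5 and 9 give $\tilde\theta\in\Delta$ and

$$\delta\le\mathrm{Gap}(\beta,\tilde\theta)\le\bar\delta\le\delta+\varepsilon^2t_*/2.$$

Hence $D(\hat\theta)-D(\tilde\theta)\le\varepsilon^2t_*/2$, and (1) yields $\|\hat\theta-\tilde\theta\|\le r$. The remaining inequalities follow from $t_*\le\delta$. The costs follow from Lemmas 8 and 9, since $\log(n/\eta)=O(N_\varepsilon)$. ∎

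## 4. Screening Strategies and Theoretical Analysis

### 4.1 Dynamic Screening

Algorithm 1 can be applied to the iterates of any solver.

**Corollary 10** *Suppose that group $g$ has margin $m_g=1-\Omega_g^D(X_g^\top\hat\theta)>0$. With the sphere of Theorem 4, test (2) discards $g$ whenever $4\varepsilon^2\,\Omega_g^D(X_g)^2\,\delta<\gamma\lambda^2m_g^2$.*

**Proof** The left side of (2) is at most $1-m_g+2r\,\Omega_g^D(X_g)$. ∎

The required primal accuracy is thus of order $m_g^2$. A radius of order $\delta^{1/4}$ only gives a guarantee at accuracy $m_g^4$.

### 4.2 Linear Programming Is Necessary

For the Lasso with $\lambda=1$, the RYU ball has radius at most $\sqrt{\mathrm{Gap}}$ and is given in closed form. Any uniform improvement has the power of linear programming.

**Theorem 11** *Consider a rule that returns a safe sphere for the Lasso, given rational data, a point $\beta$ and its rescaled residual $\theta$. Suppose that one of the following holds on all inputs with $\lambda=1$, $\|y\|\le2$, $\|\beta\|_1\le1$ and $\max_j\|X_j\|\le2$:*

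1. *the radius is at most $c\sqrt{\mathrm{Gap}(\beta,\theta)}$, for a constant $c<1$;*
2. *the radius is at most $C\delta^\nu$, for constants $C$ and $\nu>1/4$.*

*Then the feasibility of an integer system $Ax=b$, $x\ge0$ can be decided by one call to the rule and a number of operations polynomial in the dimensions of $A$.*

**Proof** Cramer's rule and Hadamard's inequality give an integer $M$, computable in polynomially many operations, such that the system, if feasible, has a solution with $\|x\|_1\le M$. Feasibility then means that $0$ lies in the convex hull of the vectors $-b$ and $MA_j-b$. Call these vectors $a_j$.

Write the Farkas alternative in the same standard form and obtain vectors $a_j'$ in the same way. Exactly one of the two hulls contains $0$. After padding, all the vectors lie in $\mathbb Z^k$ and have norm at most an integer $B\ge1$.

The other hull is at distance at least $(2B)^{-k}$ from $0$. Indeed, its nearest point is the projection of $0$ on the affine hull of some affinely independent vertices. The squared distance is therefore a ratio of positive integer Gram determinants, with denominator at most $(2B)^{2k}$.

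Divide all vectors by $B$ and put $\zeta=(2B)^{-k}/B$. For the family whose hull avoids $0$, some unit vector $v$ has inner product in $[\zeta,1]$ with every member.

For a rational $0<\sigma\le\zeta/6$, take the following columns in $\mathbb R\times\mathbb R\times\mathbb R^k\times\mathbb R^k$:

$$(1,0,0,0),\qquad(1+\sigma^2,\sigma,a_j,0),\qquad(1+\sigma^2,-\sigma,0,a_j').$$

Let $y=(2,0,0,0)$, and let $\beta$ have coefficient $1$ on the first column and $0$ elsewhere. Then $\rho=(1,0,0,0)$, $\theta=\rho/(1+\sigma^2)$, and

$$\mathrm{Gap}(\beta,\theta)=\frac{\sigma^4}{2(1+\sigma^2)^2}+\frac{\sigma^2}{1+\sigma^2}\le\sigma^2.$$

Suppose that $0\in\mathrm{conv}(a_j)$. The convex weights define $\beta'$ with $\|\beta'\|_1=1$ and $X\beta'=(1+\sigma^2,\sigma,0,0)$. The point $\theta'=(1,-\sigma,0,-2\sigma^2v/\zeta)$ is feasible and satisfies $\langle X\beta',\theta'\rangle=1$. Hence $2\,\mathrm{Gap}(\beta',\theta')=\sigma^4+4\sigma^4/\zeta^2$, and (1) gives

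$$\hat\theta_2\le-\sigma+3\sigma^2/\zeta.\tag{9}$$

If instead $0\in\mathrm{conv}(a_j')$, symmetry gives $\hat\theta_2\ge\sigma-3\sigma^2/\zeta$.

In case 1, choose $\sigma<(1-c)\zeta/6$. The radius is at most $c\sigma$, so the sign of the center's second coordinate decides feasibility.

In case 2, delete the columns built from the $a_j'$, which leaves $\rho$ and $\theta$ unchanged. If the system is feasible, (9) still holds and $\hat\theta_2\le-\sigma/2$. If not, the point $(1,0,-\sigma^2v/\zeta,0)$ is feasible and has gap $\sigma^4/(2\zeta^2)$ with $\beta$. By (1), every point of the returned sphere then has second coordinate at most $\sigma^2/\zeta+2C(\sigma^2/\zeta)^{2\nu}$ in absolute value.

Since $4\nu>1$, this is less than $\sigma/2$ for $\sigma=(\zeta/C')^{C'}$, where the integer $C'$ depends only on $C$ and $\nu$. The system is therefore feasible exactly when the sphere contains a point with second coordinate at most $-\sigma/2$. ∎

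### 4.3 The Double Logarithm Is Necessary

The next bound concerns the estimate $\bar\delta$ of Theorem 4. We do not claim it for the sphere alone.

**Proposition 12** *Consider a deterministic method that accesses the loss through at most $N$ evaluations. There is an instance with $n=p=1$ and $N_\delta\le N+O(\log(N+2))$ on which it fails to return a number in $[\delta,2\delta]$.*

**Proof** Take $X=\lambda=1$, $\Omega=|\cdot|$ and $\beta=0$. Put $T=2(N+3)$ and $k_0=2^{N+2}$.

An adversary maintains integers $j<k$ and a function $q(b)$, which is the maximum of $-b$ and a list of lines. The last line has intercept $-T^k$. Initially $j=0$, $k=k_0$, and the only line is $(N+2)b-T^{k_0}$. Each new line has slope one less than the previous line. At most $N+1$ lines will be added, so all their slopes lie in $[1,N+2]$.

Let $\bar q(b)$ be the average of $q$ on $[b-1,b+1]$. The loss is $f(b)=T^{k_0}+\bar q(b)-b$, which satisfies (A) with $\gamma=2/(N+3)$. We have $q\ge-T^k$ everywhere, and $q(b)=-b$ for $b\le2T^{k-1}$. Therefore

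$$T^{k-1}\le\delta\le T^k.\tag{10}$$

Adding a line of intercept $-T^i$, with $j<i<k$, leaves $q$ unchanged on $(-\infty,T^j+1]$ and on $[T^k-1,\infty)$. On the first interval the new line lies below $-b$, and on the second it lies below the previous line.

On a query $b$, let $i=(j+k)/2$. If $b\le T^i$, set $j=i$. Otherwise add a line of intercept $-T^i$ and set $k=i$. Then answer using the current $f$. By the previous paragraph, no later change affects this answer.

After $N$ queries, $k-j\ge4$. The current loss agrees with all answers, and so does the loss obtained by adding a line of intercept $-T^{j+1}$. By (10), their values of $\delta$ differ by a factor of at least $T^2$, so the method fails on one of them. Both have $\delta\ge1$ and $\Lambda\le T^{O(k_0)}$, which gives the bound on $N_\delta$. ∎

### 4.4 A Fast Rule for Well-Conditioned Designs

For the Lasso, linear programs are unnecessary if there are an integer $k\ge1$ and a number $\mu\ge1$ such that:

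**(R1)** $\frac12\|u\|\le\|Xu\|\le2\|u\|$ whenever $u$ has at most $400k$ nonzero entries.

**(R2)** $\|\theta\|\le\mu\sqrt k\,\|X^\top\theta\|_\infty$ for all $\theta$.

These are the restricted isometry property and the dual form of the quotient property. Suppose that $X$ has independent $\mathcal N(0,1/n)$ entries, $p\ge2n$, and $k=\lfloor c_0n/\log(ep/n)\rfloor\ge1$ for a small absolute constant $c_0$. Then both hold, with an absolute constant $\mu$, except with probability exponentially small in $n$ (Wojtaszczyk, 2010; Foucart and Rauhut, 2013, Chapters 9 and 11).

We describe the rule for $\lambda=1$. The general case follows by dividing $y$ and $\beta$ by $\lambda$.

1. On the support of $\beta$, let $\sigma_j=1-\mathrm{sign}(\beta_j)X_j^\top\rho$. Obtain $b$ from $\beta$ by setting to zero the entries with $|\beta_j|\le\sigma_j$. Let $S$ be the support of $b$.
2. Define the box $C_\tau=\{\xi:\xi_S=\mathrm{sign}(b_S),\ \|\xi_{S^c}\|_\infty\le1-\tau\}$. Let $e_\tau(\theta)$ keep the $k$ largest entries in magnitude of $X^\top\theta-\Pi_{C_\tau}(X^\top\theta)$, and be zero elsewhere. Fix $\tau=\min(1/4,\|e_0(\rho)\|/\sqrt k)$.
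3. Start from $\theta=\rho$. Let $\tilde\theta$ be the projection of $\theta$ on $\{\theta':X_S^\top\theta'=\mathrm{sign}(b_S)\}$. If $\tilde\theta\in\Delta$, return $(b,\tilde\theta)$. Otherwise replace $\theta$ by $\theta-Xe_\tau(\theta)/4$ and repeat.

After a factorization of $X_S$, each iteration costs $O(np)$. Any returned pair is feasible, so its Gap Safe sphere is safe whether or not (R1) and (R2) hold.

**Theorem 13** *Assume (R1) and (R2). For every $y$, every $\lambda$ and every $\beta$ with at most $k$ nonzero entries, the rule stops after $O(\mu^2\log(2\mu k+\mu\delta/\lambda^2))$ iterations. It returns a pair with $\mathrm{Gap}(b,\tilde\theta)=O(\mu^2\delta)$, and hence a safe sphere of radius $O(\mu\sqrt\delta/\lambda)$. The implied constants are absolute.*

**Proof** *The initial residual.* Let $\hat\sigma_j=1-\mathrm{sign}(\beta_j)X_j^\top\hat\theta\ge0$ and $w=X^\top(\rho-\hat\theta)$. By (3),

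$$\delta=\tfrac12\|\rho-\hat\theta\|^2+\sum_j|\beta_j|\hat\sigma_j.$$

By (R1), any $k$ entries of $w$ have norm at most $2\sqrt{2\delta}$. On the support of $\beta$,

$$\big|\min(|\beta_j|,\sigma_j)\big|\le\sqrt{|\beta_j|\hat\sigma_j}+|w_j|.$$

This bounds the deleted coefficients and the entries of $e_0(\rho)$ on $S$. Outside $S$, the entries of $e_0(\rho)$ are at most $|w_j|$ in magnitude. Hence $\|\beta-b\|\le4\sqrt\delta$ and $\|e_0(\rho)\|\le4\sqrt\delta$.

*An error bound.* Split any $u$ into blocks of $400k$ entries, in order of decreasing magnitude. The norms of the blocks after the first sum to at most $\|u\|_1/(20\sqrt k)$. With (R1), this gives

$$\|u\|\le2\|Xu\|+\|u\|_1/(4\sqrt k).\tag{11}$$

The support function $H$ of $C_\tau$ therefore satisfies

$$H(u)\ge\tfrac34\|u\|_1-\tfrac74\sqrt k\,\|u\|\ge\tfrac5{16}\|u\|_1-\tfrac72\sqrt k\,\|Xu\|.\tag{12}$$

In particular $H\ge0$ on $\ker X$. By separation, $F=\{\theta:X^\top\theta\in C_\tau\}$ is nonempty.

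For any $\theta$, let $\theta_F=\Pi_F(\theta)$ and $d=\|\theta-\theta_F\|$. Then $\theta-\theta_F=Xu$ for some $u$ normal to $C_\tau$ at $X^\top\theta_F$. By (R2), $H(u)=\langle Xu,\theta_F\rangle\le\mu\sqrt k\,d$. Inequalities (12) and (11) now give $\|u\|_1\le15\mu\sqrt k\,d$ and $\|u\|\le6\mu d$. Thus

$$d^2=\langle u,X^\top\theta\rangle-H(u)\le\big\langle u,X^\top\theta-\Pi_{C_\tau}(X^\top\theta)\big\rangle\le\Big(\|u\|+\frac{\|u\|_1}{\sqrt k}\Big)\|e_\tau(\theta)\|.$$

It follows that $\mathrm{dist}(\theta,F)\le21\mu\|e_\tau(\theta)\|$. In particular $\mathrm{dist}(\rho,F)\le42\mu\|e_0(\rho)\|$, because $\|e_\tau(\rho)\|\le\|e_0(\rho)\|+\tau\sqrt k$.

*Termination.* If $e_0(\rho)=0$, the rule stops at once. Otherwise let $e=e_\tau(\theta)$. For every $\theta'\in F$ we have $\langle Xe,\theta-\theta'\rangle\ge\|e\|^2$, and (R1) gives $\|Xe\|\le2\|e\|$. So an iteration decreases $\|\theta-\theta'\|^2$ by at least $\|e\|^2/4$. It therefore multiplies $\mathrm{dist}(\theta,F)^2$ by at most $1-(42\mu)^{-2}$.

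The projection in step 3 does not increase the distance to any point of $F$. Since $\|X_j\|\le2$, the point $\tilde\theta$ is feasible once $\mathrm{dist}(\theta,F)\le\tau/2$. This gives the iteration count.

Finally, the distance to $\Pi_F(\rho)$ never increases, so $\|\tilde\theta-\rho\|\le2\,\mathrm{dist}(\rho,F)=O(\mu\sqrt\delta)$. Since $\langle Xb,\tilde\theta\rangle=\|b\|_1$,

$$\mathrm{Gap}(b,\tilde\theta)=\tfrac12\|\rho+X(\beta-b)-\tilde\theta\|^2=O(\mu^2\delta).\qquad∎$$

### 4.5 Related Approaches: a Short Survey

**Smaller regions.** Malti and Herzet (2016) build balls from complementary pairs, such as the pair in Theorem 13. These are special cases of the RYU ball, and they bound the error of a given pair without relating it to $\delta$. Dantas et al. (2021) replace $\gamma$ by a local constant. That refinement also applies to our center, whose dual suboptimality is bounded explicitly.

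**Better dual points.** Massias et al. (2020) extrapolate the residuals of coordinate descent or proximal gradient, with an analysis that applies after sign identification. Dünner et al. (2016) and Ndiaye et al. (2020) derive rates for the gap from primal rates. Liu et al. (2026, Theorem 3.9) bound the gap by an instance-dependent multiple of $\delta$. They assume that the dual solution is interior, which fails for a norm penalty when $\hat\beta\ne0$.

**Sources of the techniques.** Hochbaum and Shanthikumar (1990) reduce separable convex problems to linear programs, at a cost depending on subdeterminants and on the logarithm of the absolute accuracy. Multiplicative approximation of scalar functions appears in Halman et al. (2009). Lemma 8 adapts selection in sorted arrays (Frederickson and Johnson, 1982). Lemma 9 combines the coordinates of Betke and Henk (1993) with the cutting-plane analysis of Nemirovski and Yudin (1983). The passage from linear feasibility to convex hulls in Theorem 11 is as in De Loera et al. (2017). Section 4.4 uses the relaxation method of Agmon (1954) to build a dual certificate in the sense of Candès and Tao (2005).

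## 5. The Spheres for Popular Estimators

The quadratic loss satisfies (A) with $\gamma=1$, and the binary logistic loss with $\gamma=4$. Huber and squared hinge losses also qualify, since no lower bound on the curvature is needed. The table verifies (B), using the dual feasible sets of Ndiaye et al. (2017, Section 5).

| Penalty | Constraints $c_l(\theta)$ | $L$ |
|---|---|---|
| $\lVert\beta\rVert_1$ | $\pm X_j^\top\theta$ | $0$ |
| $\sum_gw_g\lVert\beta_g\rVert$ | $\lVert X_g^\top\theta\rVert^2/w_g^2$ | $2\max_g\lVert X_g\rVert^2/w_g^2$ |
| $\tau\lVert\beta\rVert_1+\sum_gw_g\lVert\beta_g\rVert$ | $\lVert\mathrm{ST}_\tau(X_g^\top\theta)\rVert^2/w_g^2$ | $2\max_g\lVert X_g\rVert^2/w_g^2$ |

In the last row, a group with $w_g=0$ contributes the linear constraints $\pm X_j^\top\theta/\tau$ instead. Multi-task regression with $q$ tasks is a Group Lasso with design $I_q\otimes X$.

**Multinomial logistic regression.** This loss couples the $q$ classes, but its gap still separates. Let $Y$ be the label matrix, $\pi$ the matrix of probabilities predicted by $\beta$, and $\pi'=Y-\lambda\theta$. The dual objective is finite only on the subspace $U$ where every row of $\theta$ sums to zero. On $U$, identity (3) holds with scalar terms

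$$\phi_{ik}(\theta_{ik})=\pi'_{ik}\log(\pi'_{ik}/\pi_{ik})-\pi'_{ik}+\pi_{ik}$$

for $0\le\pi'_{ik}\le1$, and $+\infty$ otherwise.

As a function of $\lambda(\rho_{ik}-\theta_{ik})=\pi'_{ik}-\pi_{ik}$, this term is the conjugate of the function $B$ with $B(0)=0$ and $B'(s)=\min(\pi_{ik}e^s,1)-\pi_{ik}$. This derivative is $1$-Lipschitz. The dual solution corresponds to $s=\log(\hat\pi_{ik}/\pi_{ik})$, where $\hat\pi$ is predicted by $\hat\beta$, and $|s|\le2\|X\hat\beta-z\|_\infty$.

Take $B_a(s)=B(\omega s)$, double $R$, and add the equations of $U$ to each polytope. Since $\rho\in U$ and rescaling preserves $U$, the proof of Theorem 4 applies with $\gamma=1$ and $nq$ in place of $n$.

## 6. Conclusion

For the standard sparse estimators, the Gap Safe radius can be reduced by any prescribed factor on every instance, with the primal suboptimality in place of the gap. The cost depends on the accuracy already reached only through a double logarithm. The constant of the RYU ball marks the point below which a uniform guarantee requires linear programming. We leave open whether the factor $\log(1+\kappa)$ can be removed for group penalties with general losses, and we have not tested the fast rule numerically.
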